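# Zooming Adaptively: Budgeted Heuristic Search With Guarantees for Every Growth Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many node expansions an algorithm could save if it were told how the search space grows around the optimal cost. We consider algorithms that access the problem only through cost-bounded searches with an expansion budget. When searches report their outcome and their number of expansions, we determine, for every growth profile and up to a constant factor, the worst-case cost of the best informed algorithm. We then give a deterministic algorithm that is not told the profile. With normalized costs it comes within a factor $O(\log\omega)$ of the informed algorithm, where $\omega$ is the number of bits of the optimal cost that the latter resolves. This factor is optimal in the worst case, even for randomized algorithms. Our algorithm uses a scheduler with constant overhead, which also removes the logarithmic interleaving factor from the guarantees of ZigZagZoomer and DovIBEX.

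## 1 Introduction

Let $N(\theta)$ be the number of nodes of cost at most $\theta$ in a search tree, let $\theta^*$ be the optimal solution cost, and let $N_*=N(\theta^*)$. A\* [Hart et al., 1968] expands at most $N_*$ nodes but stores them all. IDA\* [Korf, 1985] stores one path but may need $\Omega(N_*^2)$ expansions.

Zoomer [Orseau et al., 2019] and exponential-binary search [Sturtevant and Helmert, 2019], later merged into IBEX [Helmert et al., 2019], avoid the quadratic case by putting a budget on each depth-first search and bisecting on its threshold. Zoomer and IBEX make $O(\omega_1N_*)$ expansions, where $\omega_1$ is the number of bits needed to resolve the smallest gap between costs up to $\theta^*$. ZigZagZoomer (Z3) and DovIBEX interleave several budgets. This replaces $\omega_1$ by a smaller quantity $\omega_2$, which concerns only the gap at $\theta^*$, but the guarantee becomes $O(\omega_2N_*\log(\omega_2N_*))$.

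These bounds charge every bit of $\theta^*$ the full price $N_*$. Yet a search that stops well short of $\theta^*$ may be cheap, and a search that overshoots a little may be harmless. Both depend on the *growth profile*, the values $N(\theta^*\pm2^i)$ at all scales $i$. Orseau et al. suggest that prior knowledge about the tree may justify a more aggressive algorithm. We ask how much knowledge of the entire profile is worth.

Normalize costs so that the root has cost 1 and $2\le\theta^*<3$, and define

$$\Phi_\omega:=\sum_{j=0}^{\omega-1}N(\theta^*-2^{-j})+N(\theta^*+2^{-\omega}),\qquad \Phi:=\min_{\omega\ge0}\Phi_\omega .$$

For algorithms that use only budgeted searches from the root, we prove the following.

1. For every profile, the best algorithm that knows the profile, and sees the outcomes and expansion counts of its searches, has worst-case cost $\Theta(\Phi)$ (Theorem 6).
2. Our algorithm, RelayZoomer, does not know the profile and sees only outcomes. For all $\omega$ simultaneously it costs $O(\Phi_\omega)$ with the last term of $\Phi_\omega$ multiplied by $\log(2+\omega)$ (Theorem 2).
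3. The factor $\log\omega$ is necessary. A guarantee $O(g(\omega)\Phi_\omega)$, with $g\ge1$, is achievable exactly when $\sum_\omega2^{-cg(\omega)}<\infty$ for some $c>0$ (Corollary 8).

Without any normalization, RelayZoomer also makes only $O((1+\omega_2)N_*)$ expansions (Corollary 3). Up to constants this improves on both earlier guarantees. The upper bounds carry over to budgeted graph search with inconsistent heuristics.

Streeter and Smith [2007] also choose thresholds and time limits for a decision procedure, with worst-case guarantees that are logarithmic in the range of costs. Leng and Kempe [2023] study binary search in which a query's cost depends on its distance to the target. Their queries cannot be aborted and always reveal the correct direction. Here an aborted search does not tell whether the threshold was too high or the budget too low. Rechecking doubtful answers is a standard idea in noisy search [Feige et al., 1994], and the link between unbounded search and prefix codes is due to Bentley and Yao [1976].

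Algorithms that move freely inside the tree are outside our model, and our lower bounds do not apply to them. They include those of Karp et al. [1986] and the randomized $O(N_*\log^3N_*)$ method of Borst et al. [2022].

## 2 Notation and Background

Logarithms are in base 2. Node costs $f$ are nondecreasing from parent to child, and $\theta_0:=f(\text{root})>0$. We assume that $N(\theta)<\infty$ for some $\theta>\theta^*$. Let $\delta^*$ be the gap between $\theta^*$ and the next larger cost. Following Orseau et al. [2019],

$$\omega_2:=\lceil\log(\theta^*/\theta_0)\rceil+\max\{0,\lceil\log(\theta^*/(2\delta^*))\rceil\}.$$

**Budgeted search.** A call $\mathrm{DFS}(\theta,B)$ visits the tree depth first and prunes nodes of cost above $\theta$. A solution node is not expanded, and the threshold is lowered to its cost. The call aborts if it needs more than $B$ expansions. Its *outcome* is one of the following:

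- an optimal solution;
- `none`, which implies $\theta<\theta^*$;
- `exceeded`, which implies $N(\theta)>B$.

Our upper bounds use only these implications, the limit $B$, and the facts that $N$ is nondecreasing and $N(\theta_0)\ge1$. They therefore also hold for the graph search query of Helmert et al. [2019, Section 4], where $N(\theta)$ counts the states reachable along paths of $f$-cost at most $\theta$.

**Feedback.** Besides its outcome, a call can report its *count* of expansions. With *full feedback* it also reports the largest cost $\theta^-$ of a visited unpruned node and the smallest cost $\theta^+$ of a pruned node.

An algorithm makes calls until one returns a solution. Its cost is the total number of expansions, taken to be infinite if it never stops. Thresholds are exact real numbers.

**Profiles.** A tree is *normalized* if $\theta_0=1$ and $2\le\theta^*<3$. Any tree with $\theta^*>\theta_0$ can be put in this form by scaling its costs by a power of 2 and translating them. The *profile* of a normalized tree is the pair of sequences

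$$a_j:=N(\theta^*-2^{-j}),\qquad b_j:=N(\theta^*+2^{-j}),\qquad j\ge0 .$$

Thus $1\le a_0\le a_1\le\dots<N_*\le\dots\le b_1\le b_0\le\infty$, both sequences are eventually constant, and $\Phi_\omega=\sum_{j<\omega}a_j+b_\omega$.

## 3 Relay Scheduling

As in Z3, program $k$ uses budget $2^k$ and remembers a threshold `upper[k]` at which that budget was exceeded. In Z3 all programs bisect and share the time equally, which costs a logarithmic factor.

In relay scheduling only one program, the *leader*, bisects. Each higher program $i$ occasionally *checks* `upper[i-1]` with its own, doubled budget. If the budget is exceeded again, the threshold is passed up to program $i$. If the check completes without a solution, program $i$ becomes the leader and starts a new bisection from that threshold, called its *origin*.

A clock $t$ adds up the budgets of the leaders' calls. Program $i$ gets its $r$th turn when $t$ reaches $r^22^i$. The bisection from origin $o$ is guided by a continuous increasing bijection $G_o:[o,\infty)\to[0,1)$, which we choose in Section 4.

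```
def relay(G):
  k := 0; o := f(root); lo, hi := 0, 1
  t := 0
  upper := []                  # missing entries count as ∞
  repeat forever:
    # one step of the leader
    t_old := t; t += 2^k
    z := (lo + hi) / 2; θ := inverse(G_o)(z)
    res := DFS(θ, 2^k)
    if res is a solution: return res
    if res == exceeded: hi := z; upper[k] := min(upper[k], θ)
    else: lo := z

    # checks
    for i := k+1, ..., floor(log t):
      if floor(sqrt(t/2^i)) > floor(sqrt(t_old/2^i)) and upper[i-1] < ∞:
        res := DFS(upper[i-1], 2^i)
        if res is a solution: return res
        if res == exceeded: upper[i] := min(upper[i], upper[i-1])
        else: k := i; o := upper[i-1]; lo, hi := 0, 1
```

**Algorithm 1:** Relay scheduling. It stores $O(\log t)$ numbers in addition to the memory of one call.

Let $\mathcal K$ be the set of programs that become leader, and let $o_k$ be the origin of $k\in\mathcal K$.

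**Theorem 1.** *Let $\theta'>\theta^*$ satisfy $M:=N(\theta')<\infty$. Algorithm 1 returns an optimal solution, and the budgets of all its calls add up to at most $9U+504M$, where*

$$U:=\sum_{k\in\mathcal K}2^k\left(1+\log\frac1{G_{o_k}(\theta')-G_{o_k}(\theta^*)}\right).$$

*Moreover, $o_k\le\theta^*$ for all $k\in\mathcal K$, and for every $\theta$,*

$$\sum_{k\in\mathcal K:\ o_k\le\theta}2^k\le4N(\theta).\tag{1}$$

*Proof.* The leader's index never decreases and the entries of `upper` never increase. Every finite entry satisfies $N(\texttt{upper}[i])>2^i$.

An origin $o_k$ with $k\ge1$ is a value of `upper[k-1]` that was answered `none`. Hence $o_k\le\theta^*$ and $N(o_k)>2^{k-1}$, and the same is true of $o_0=\theta_0$. The terms of (1) are thus distinct powers of 2 below $2N(\theta)$, which proves (1). In particular $\mathcal K$ and $U$ are finite.

Consider the run up to any moment, and let $t$ be the clock at that moment. Call a step of leader $k$ *useful* if `upper[k]` $>\theta'$ just before it, and *idle* otherwise.

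**Useful steps.** After $m$ steps of leader $k$ we have $\texttt{hi}-\texttt{lo}=2^{-m}$ and $\texttt{lo}\le G_{o_k}(\theta^*)$. Also, either $\texttt{hi}=1$ or $\texttt{upper}[k]\le G_{o_k}^{-1}(\texttt{hi})$. If the next step is useful, then $\texttt{hi}>G_{o_k}(\theta')$, and so

$$2^{-m}\ge G_{o_k}(\theta')-G_{o_k}(\theta^*).$$

Therefore the budgets of the useful steps add up to at most $U$.

**Idle steps.** The *height* of an idle step is the largest $i$ with $\texttt{upper}[i]\le\theta'$ just before the step. A step of leader $k$ with height $i$ has $k\le i$ and $2^i<M$.

We claim that all idle steps of height $i$ start with the same value $r$ of $\lfloor\sqrt{\text{clock}/2^{i+1}}\rfloor$. Suppose two of them start with different values. Then the value increases at the first of these steps or at some step between the two. At that time $\texttt{upper}[i]\le\theta'$. The leader is at most $i$, because this is still so at the second step. Hence program $i+1$ checks `upper[i]`. The check ends the run, or makes $\texttt{upper}[i+1]\le\theta'$, or makes $i+1$ the leader. In each case no later idle step has height $i$, a contradiction.

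So these steps start within a clock interval of length $(2r+1)2^{i+1}$, where $r\le\sqrt{t/2^{i+1}}$, and each has budget at most $2^i$. Their budgets add up to at most $2\sqrt{2^{i+1}t}+3\cdot2^i$. Summing over all $i$ with $2^i<M$ gives

$$t\le U+10\sqrt{tM}+6M\le U+t/2+56M .$$

Thus $t\le2U+112M$. The clock increases at every step, so the algorithm halts.

**Checks.** Program $i$ makes at most $\sqrt{t/2^i}$ checks, and none if $2^i>t$. Their budgets add up to at most

$$\sum_{i:\,2^i\le t}\sqrt{2^it}\le\frac t{1-2^{-1/2}}<3.5\,t .$$

The total is at most $4.5\,t\le9U+504M$. ∎

The quantity $U$ accounts for the steps the leaders take before their upper bounds reach $\theta'$. The scheduler matches it within a constant factor, plus $O(M)$, for every $\theta'$ at once.

## 4 RelayZoomer

Let $\pi$ be a probability distribution on the integers, viewed as a prior on the scale of the tolerable overshoot. RelayZoomer is Algorithm 1 with

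$$G_o(\theta):=\frac12\left(1-\frac o\theta\right)+\frac12\sum_{s\in\mathbb Z}\pi(s)\,\frac{\theta-o}{\theta-o+2^s}.$$

Inverting $G_o$ requires no expansions. The default prior is $\pi(s)=2/\big(3(1+|s|)(2+|s|)\big)$, for which $1+\log(1/\pi(s))=O(\log(2+|s|))$.

**Theorem 2.** *For every integer $s$ with $\pi(s)>0$, the cost of RelayZoomer is*

$$O\left(\sum_{i\ge s}N(\theta^*-2^i)+N(\theta^*+2^s)\Big(1+\log\frac1{\pi(s)}\Big)\right).\tag{2}$$

*For every $\delta\in(0,\theta^*]$ it is also*

$$O\left(\sum_{i\ge1}N(\theta^*/2^i)+N(\theta^*+\delta)\Big(1+\log\frac{\theta^*}\delta\Big)\right).\tag{3}$$

*The hidden constants are absolute.*

*Proof.* For (2), let $\delta=2^s$ and $\theta'=\theta^*+\delta$. We may assume $M=N(\theta')<\infty$. Fix an origin $o$ and let $d=\theta^*-o\ge0$. Keeping only the term of $G_o$ with index $s$,

$$G_o(\theta')-G_o(\theta^*)\ge\frac{\pi(s)}2\cdot\frac{\delta^2}{(d+\delta)(d+2\delta)}\ge\frac{\pi(s)}{2(2+d/\delta)^2}.$$

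Let $c$ be the number of integers $i\ge s$ with $o\le\theta^*-2^i$. Then $d/\delta<2^c$, so $\log(2+d/\delta)\le c+2$. Exchanging the sums over $k$ and $i$ and applying (1),

$$U\le\Big(6+\log\frac1{\pi(s)}\Big)\sum_{k\in\mathcal K}2^k+2\sum_{i\ge s}\ \sum_{k:\,o_k\le\theta^*-2^i}2^k
\le4M\Big(6+\log\frac1{\pi(s)}\Big)+8\sum_{i\ge s}N(\theta^*-2^i).$$

Theorem 1 now gives (2).

For (3), let $\theta'=\theta^*+\delta$ and keep only the first term of $G_o$:

$$G_o(\theta')-G_o(\theta^*)\ge\frac{o\,\delta}{2\theta^*(\theta^*+\delta)}\ge\frac14\cdot\frac o{\theta^*}\cdot\frac\delta{\theta^*}.$$

The number of integers $i\ge1$ with $o\le\theta^*/2^i$ is $\lfloor\log(\theta^*/o)\rfloor$. The same exchange of sums gives

$$U\le4M\big(4+\log(\theta^*/\delta)\big)+4\sum_{i\ge1}N(\theta^*/2^i),$$

and Theorem 1 gives (3). ∎

On a normalized tree, taking $s=-\omega$ in (2) and using $a_\omega\le b_\omega$ bounds the cost by

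$$O\left(\sum_{j<\omega}a_j+b_\omega\Big(1+\log\frac1{\pi(-\omega)}\Big)\right).\tag{4}$$

**Corollary 3.** *RelayZoomer makes $O(Z)$ expansions, where*

$$Z:=\inf_{0<\delta\le\theta^*}N(\theta^*+\delta)\Big(1+\log\frac{\theta^*}{\theta_0}+\log\frac{\theta^*}\delta\Big)=O\big((1+\omega_2)N_*\big).$$

*Proof.* The sum in (3) has at most $\log(\theta^*/\theta_0)$ nonzero terms, each at most $N_*$. For the estimate of $Z$, take $\delta=\min\{\theta^*,\delta^*/2\}$. ∎

The corresponding guarantee for Z3 and DovIBEX is $O(Z\log Z)$ [Orseau et al., 2019, Appendix A; Helmert et al., 2019, Theorem 9]. With full feedback DovIBEX has a second bound, but that one depends on $\omega_1$ again [Helmert et al., 2019, Theorem 11].

**Remark 4.** The proofs of (3) and Corollary 3 use only the first term of $G_o$. They also hold for $G_o(\theta)=1-o/\theta$, for which the leader simply calls the threshold $o/(1-z)$.

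**Remark 5.** With the default prior, regular growth costs only a constant factor.

- If $N(\theta)=\Theta(\beta^\theta)$ for a fixed $\beta>1$, then (2) with $s=0$ gives $O(N_*)$.
- If $N(\theta)=\Theta(\theta^p)$ for a fixed $p>0$, then (3) with $\delta=\theta^*$ gives $O(N_*)$.

Enhanced IBEX also matches IDA\* on exponentially growing trees, by a separate mechanism. Theorem 2 covers mixed growth too. Consider a simplified Coconut problem [Orseau et al., 2019] with root cost 1, a trunk of $D$ unit edges, and then a complete binary tree with edge costs $1/10$. Taking $s=-4$ gives $O(N_*+D\log\theta^*)$, whereas Zoomer's bound is $O(N_*\log\theta^*)$.

## 5 Lower Bounds

### Known profile

Giving the prior all its mass at $-\omega$, for an $\omega$ that minimizes $\Phi_\omega$, turns (4) into $O(\Phi)$. No other use of the profile does better.

**Theorem 6.** *Fix the profile of a normalized tree. Every randomized algorithm that knows this profile and sees outcomes and counts has expected cost at least $\Phi/11$ on some normalized tree with this profile.*

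*The same holds with full feedback if, for some $\omega\ge1$, the profile satisfies $a_0<\dots<a_\omega$, $b_{\omega-1}=\infty$ and $b_\omega=b_{\omega+1}=\cdots$.*

*Proof.* Let $n=\lim_jb_j$. For the first statement, let $\omega$ be the least $j$ with $b_j\le a_0+\dots+a_j$, and let $A=\sum_{j<\omega}a_j$. Then

$$\omega\ge1,\qquad b_{\omega-1}>A,\qquad\Phi\le2A+a_\omega .$$

**The trees.** Draw $\theta^*$ uniformly from the multiples of $2^{-\omega}$ in $[2,3)$. For $j\ge0$ define

$$x_j=2^{-j}\lfloor2^j\theta^*\rfloor,\qquad c_j=x_j-2^{-j},\qquad e_j=x_j+2\cdot2^{-j}.$$

Then $c_0=1$, and

$$c_j\le\theta^*-2^{-j}<c_{j+1},\qquad e_{j+1}\le\theta^*+2^{-j}<e_j .$$

So the windows $W_j=[c_j,e_j)$ are nested and contain $\theta^*$. The value $x_j$ determines $W_0,\dots,W_j$.

The tree is a path from the root, together with a single solution of cost $\theta^*$ attached as the root's last child. Choose the costs on the path so that

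- $N=a_j$ on $[c_j,c_{j+1})$;
- $N(\theta^*)=n$;
- $N=b_j$ on $[e_{j+1},e_j)$, and $N=b_0$ beyond $e_0$.

This tree has the given profile. A completed call expands $N(\theta)$ nodes if $\theta<\theta^*$, and $N(\theta)-1$ nodes otherwise. In particular the cost is always at least $n-1\ge a_\omega$.

**The ideal run.** Fix the algorithm's random bits. In the *ideal run*, every call with $\theta\ge e_\omega$ is answered as if $N(\theta)=\infty$. The real run departs from it only by completing such a call, which costs at least $b_{\omega-1}-1\ge A$.

For $j<\omega$, a call is *$j$-deep* if $\theta\in W_j$ and $B\ge a_j$. Such a call costs at least $a_j$. In the ideal run, the answer to any other call is determined by $x_j$:

- if $\theta<c_j$, then $x_j$ determines $N(\theta)$;
- if $\theta\ge e_j$, or if $\theta\in W_j$ and $B<a_j$, then the budget is exceeded.

Hence $x_j$ determines whether there is a $j$-deep call and, if so, the threshold of the first one.

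Say that $j$ is *lucky* if $j+3\le\omega$ and this threshold exists and lies in $W_{j+3}$. Given $x_j$, the value $x_{j+3}$ is uniform among eight possibilities. At most three of them put a given threshold in $W_{j+3}$. So $j$ is lucky with probability at most $3/8$.

**The cost.** Suppose the real run follows the ideal run until it finds the solution. Its last call is $j$-deep for every $j<\omega$, so every such $j$ has a first $j$-deep call. If $j$ and some $j'\ge j+3$ share that call, then $j$ is lucky. Each call therefore serves at most three indices that are not lucky, and

$$\text{cost}\ge\frac13\sum_{j<\omega,\ j\text{ not lucky}}a_j .$$

This inequality also holds if the real run departs from the ideal run or never stops. The expected cost $E$, taken over $\theta^*$ and the random bits, is thus at least $5A/24$. It follows that $\Phi\le2A+a_\omega\le(48/5+1)E\le11E$.

**Full feedback.** Use the $\omega$ from the second statement, and again let $A=\sum_{j<\omega}a_j$. Keep only the path nodes of cost at most $\theta^*$, and number them from 1 at the root. For each $j\le\omega$, give node number $a_j$ a new first child that starts an infinite path of cost $e_j$. The profile is as required, and the real run is the ideal run.

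A call that is not $j$-deep still has an answer determined by $x_j$.

- If $\theta\ge e_j$, or if $\theta\in W_j$ and $B<a_j$, the call aborts without visiting any node of the main path beyond number $a_j$. It sees only costs among $c_0,\dots,c_j,e_0,\dots,e_j$.
- If $\theta<c_j$, the only further cost it can see is $\theta^*$. Because the $a_i$ increase strictly, it has by then pruned a node of cost at most $c_j$, so $\theta^+$ is unaffected.

The argument above gives $E\ge5A/24$ and $E\ge n-1\ge n/2$. Hence $\Phi\le A+n\le11E$. ∎

Some condition is needed for full feedback. If a tree has only a root, a solution, and an infinite path slightly costlier than the solution, then $\Phi$ can be arbitrarily large, while $\theta^+$ reveals $\theta^*$ in one call.

### Unknown profile

An algorithm can locate a sudden increase of $N$ cheaply from below. The next theorem shows that learning how far to step beyond it takes many expensive calls.

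**Theorem 7.** *For every $K\ge1$ there are normalized trees $T_1,\dots,T_K$, with $\Phi=\Phi_\omega$ on $T_\omega$, that have the following property. If a randomized algorithm with full feedback has expected cost $g_\omega\Phi$ on $T_\omega$, then*

$$\sum_{\omega=1}^K16^{-g_\omega}\le1 .$$

*Proof.* Let $m=3K+2$. The root of $T_\omega$ has cost 1 and three subtrees, in this order:

1. a path of $m$ nodes of cost 2, continued by a *ladder* of $2K$ nodes whose costs are $2+2^{-j}$ and $2+3\cdot2^{-j}$ for $1\le j\le K$, in increasing order;
2. an infinite path of cost $2+3\cdot2^{-\omega}$;
3. a solution of cost $2+2^{-\omega}$.

For $j<\omega$ we have $a_j=1$ and $b_j=\infty$. Also $b_\omega\le m+2K+2$, so $\Phi_\omega\le2m$. For $j>\omega$ we have $\Phi_j\ge a_\omega+b_j>2m$. Hence $\Phi=\Phi_\omega$.

Call $\mathrm{DFS}(\theta,B)$ *heavy* if $\theta\ge2$ and $B\ge m$. A heavy call costs at least $m$. The answer to any other call is the same on all $K$ trees and is not a solution.

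The ladder is visited before the second and third subtrees and contains both of their costs. So when a heavy call returns no solution, its count, $\theta^-$ and $\theta^+$ are determined by $\theta$, $B$ and the outcome. A heavy call therefore has at most two possible answers that continue the run. It returns a solution only if $1\le(\theta-2)2^\omega<3$, which holds for at most two values of $\omega$.

Fix the random bits, and let $L_\omega$ be the number of heavy calls on $T_\omega$. At most $2^{d-1}$ histories lead to a $d$th heavy call, so $L_\omega=d$ for at most $2^d$ values of $\omega$. Thus

$$\sum_\omega4^{-L_\omega}\le\sum_{d\ge1}2^d4^{-d}=1 .$$

By Jensen's inequality, $\sum_\omega4^{-\mathbb EL_\omega}\le1$. Finally $m\,\mathbb EL_\omega\le g_\omega\Phi\le2mg_\omega$, which proves the theorem. ∎

**Corollary 8.** *Let $g:\{1,2,\dots\}\to[1,\infty)$. Some algorithm has cost $O(g(\omega)\Phi_\omega)$ for all normalized trees and all $\omega\ge1$ if and only if $\sum_\omega2^{-cg(\omega)}<\infty$ for some $c>0$.*

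*On normalized trees for which $\Phi$ is attained at some $\omega\le K$, where $K\ge2$, the best worst-case ratio of cost to $\Phi$ is $\Theta(\log K)$. Both statements hold for deterministic and for randomized algorithms, with any of the three kinds of feedback.*

*Proof.* If the series converges, apply (4) with $\pi(-\omega)$ proportional to $2^{-cg(\omega)}$. Conversely, a guarantee $Cg(\omega)\Phi_\omega$ gives $\sum_{\omega\le K}16^{-Cg(\omega)}\le1$ for every $K$ by Theorem 7.

For the ratio, (4) with the default prior gives $O(\log K)$. Theorem 7 gives $\max_\omega g_\omega\ge\frac14\log K$. ∎

## 6 Conclusion

For budgeted searches that report outcomes and counts, the only part of the growth profile worth more than a constant factor is one number, the scale of the best overshoot. Not knowing that number costs a factor that is doubly logarithmic in the required precision, and RelayZoomer attains this factor. Table 1 collects the guarantees.

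| Algorithm | Feedback used | Expansions |
|---|---|---|
| Zoomer, IBEX | full | $O(\omega_1N_*)$ |
| Z3, DovIBEX | outcome | $O(Z\log Z)$ |
| RelayZoomer | outcome | $O(Z)$, and $O\big(\sum_{j<\omega}a_j+b_\omega\log(2+\omega)\big)$ for all $\omega$ |
| Best algorithm told the profile | outcome, count | $\Theta(\Phi)$ |

**Table 1:** Here $Z=O((1+\omega_2)N_*)$. Bounds that involve the profile are for normalized trees.

We have not tuned the constants or run experiments, so we make no claim about speed on benchmarks. It remains open to determine the informed cost of every profile under full feedback, where $\theta^-$ and $\theta^+$ can skip empty scales.
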